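\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ax}[1]{\textsf{#1}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip\noindent}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Consistency without Anonymity:\\ Bentham Solutions above Rawlsian Floors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite society chooses among finitely many alternatives whose utilities lie in an open interval and depend on which of two states occurs. Consistency asks that an alternative selected in both states be selected ex ante. Gonzalez and Pnevmatikos combined this property with anonymity to characterize the Bentham and Rawls solutions. We drop anonymity, and we let each agent evaluate uncertainty by her own rule, provided it is monotone, commutes with increasing affine changes of scale, and does not always ignore the same state. We determine all consistent solutions that are nonempty, weakly Paretian and have a closed graph. Worst-case agents may impose floors, and best-case agents may raise claims of the dual kind. Alternatives that trigger neither are ranked by a single agent, or by a weighted sum over Bayesian agents with a common belief. No social ordering is assumed.
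\end{abstract}

\noindent\textbf{Keywords}: utilitarianism, egalitarianism, consistency, welfarism, ambiguity

\noindent\textbf{JEL Classification}: D71, D81

\section{Introduction}

The Bentham solution maximizes total utility, and the Rawls solution maximizes the lowest utility. Since Harsanyi (1955) and Rawls (1971), each has been defended by an attitude toward uncertainty: taking expectations for the first, preparing for the worst for the second. Joint axiomatic treatments go back to d'Aspremont and Gevers (1977), Deschamps and Gevers (1978) and Myerson (1981).

Gonzalez and Pnevmatikos (2023), henceforth GP, turn this link into a consistency property of choice correspondences. Besides \ax{Nonemptiness}, \ax{Anonymity}, \ax{Unanimity} and \ax{Continuity}, they require that an alternative selected at two profiles remain selected when the profiles are merged. Merging by a common probability yields the Bentham solution. Merging by the minimum yields the Rawls solution, once \ax{Unanimity} is weakened (see Remark~\ref{rem:rawls}). Merging by personal probabilities yields an impossibility. Both characterizations are proved by merging the cyclic permutations of one profile. They therefore rest on \ax{Anonymity} and on all agents treating uncertainty alike.

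For agents who differ, the known results are mostly negative. Diverse beliefs obstruct Paretian aggregation (Hylland and Zeckhauser, 1979; Mongin, 1995). So do non-Bayesian attitudes, as shown by Gajdos, Tallon and Vergnaud (2008), Mongin and Pivato (2015) and Zuber (2016), while Nakamura (2026) finds a related obstruction for incomplete preferences. These four papers start from a social preference relation with prescribed properties. Segal and Sobel (2002), who obtain combinations of minimum, maximum and sum from partial separability, also start from an ordering. Young (1975) and Myerson (1995) do without one in their derivations of scoring rules. They use neutrality and the separation of convex sets, and neither is available here.

This article keeps the choice framework of GP, removes \ax{Anonymity}, and gives each agent her own way of merging two cardinal utilities. The possible ways form a two-parameter family, which covers the maxmin expected utility, Hurwicz and Choquet criteria on two states. Three kinds of agents turn out to be special.
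\begin{enumerate}
\item \emph{Pessimists} look at the worse state only. They can be protected by floors.
\item \emph{Optimists} look at the better state only. They can be given priority when their utility is high.
\item \emph{Bayesians} take expectations. Their utilities can be added if their beliefs agree.
\end{enumerate}

\subsection*{Illustrative example}

Ann, Ben and Carla must book a venue before they know the weather. Ann and Ben are Bayesians who trust the same forecast, and Carla is a pessimist. Call a venue acceptable if Carla's utility there is nonnegative. They pick the acceptable venue with the largest sum of Ann's and Ben's utilities. If none is acceptable, they pick Carla's favourite.

Suppose that $a$ is picked in both kinds of weather. If $a$ is acceptable in both, then it is acceptable ex ante. Any rival that is acceptable ex ante is acceptable in both as well, so its expected sum does not exceed that of $a$. If instead $a$ is sometimes unacceptable, then it is Carla's favourite in the weather where she likes it least. No rival then has a better worst case for her. Either way $a$ is picked ex ante.

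This rule resembles the maximization of average income subject to a floor, studied experimentally by Frohlich, Oppenheimer and Eavey (1987). It is neither utilitarian nor egalitarian, and all three agents have a say although their attitudes differ.

\medskip
We prove two theorems, for utilities in an open interval. Theorem~\ref{thm:score} shows that a nonempty, weakly Paretian solution that is consistent for symmetric increasing merging rules maximizes a welfare function, up to limits and ties. Theorem~\ref{thm:main}, the main result, lists all nonempty, weakly Paretian, continuous and consistent solutions for every society drawn from the two-parameter family, provided no agent is certain of the state. They are the natural generalizations of the rule above. The three results of GP reappear as special cases, and without \ax{Continuity} the same list is valid on an open dense set of profiles.

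\medskip
\noindent\textbf{Structure of the article:} Section~\ref{sec:prelim} sets up the model and the axioms. Section~\ref{sec:main} contains the theorems, their proofs and their consequences. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $S$ be a finite set of at least two alternatives, and let $\D\subseteq\mathbb R$ be a nonempty open interval. Put $X=\D^N$ and $\one=(1,\dots,1)$. We write $x\gg y$ if $x_i>y_i$ for all $i$. A profile $\bu\in\mathcal U=X^S$ assigns a utility vector $\bu(s)=(u_i(s))_{i\in N}$ to each alternative.

A \emph{solution} is a correspondence $\varphi:\mathcal U\rightrightarrows S$. Its \emph{closure} $\overline\varphi$ selects $a$ at $\bu$ if $\bu$ is a limit of profiles at which $\varphi$ selects $a$. For $\lambda$ in the unit simplex of $\mathbb R^N$, the weighted Bentham solution and the Rawls solution are
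\[
B_\lambda(\bu)=\argmax_{s\in S}\ \lambda\cdot\bu(s),\qquad R(\bu)=\argmax_{s\in S}\ \min_{i\in N}u_i(s).
\]
Equal weights give the Bentham solution $B$. Replacing $\min$ by $\max$ gives the \emph{maximax} solution.

A \emph{score} is a function $W:X\to\mathbb R$ such that $x\gg y$ implies $W(x)>W(y)$. It need not be continuous. It induces the solution
\[
[W](\bu)=\{a\in S:\ W(x)>W(y)\text{ whenever }b\in S,\ x\gg\bu(a),\ y\ll\bu(b)\}.
\]

An \emph{evaluation} for agent $i$ is a map $F_i:\D^2\to\D$, which gives her ex ante utility in terms of her utilities in the two states. A family $F=(F_i)_{i\in N}$ acts on vectors by $F(x,y)_i=F_i(x_i,y_i)$, and on profiles by $F(\bu,\bv)(s)=F(\bu(s),\bv(s))$. We call $F_i$ \emph{cardinal} if, for some $\alpha_i,\beta_i\in[0,1]$,
\begin{equation}\label{eq:cardinal}
F_i(r,t)=\begin{cases}t+\alpha_i(r-t)&\text{if }r\ge t,\\ r+\beta_i(t-r)&\text{if }r\le t.\end{cases}
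\end{equation}
These are exactly the restrictions of the nondecreasing maps $\mathbb R^2\to\mathbb R$ that commute with increasing affine transformations, as one sees by putting $\alpha_i=F_i(1,0)$ and $\beta_i=F_i(0,1)$. They are the two-state biseparable evaluations of Ghirardato and Marinacci (2001).

A cardinal evaluation is \emph{nondegenerate} if $|\alpha_i-\beta_i|<1$. This excludes only $F_i(r,t)\equiv r$ and $F_i(r,t)\equiv t$, that is, agents who are certain of the state. Agent $i$ is
\begin{itemize}
\item a \emph{pessimist} if $\alpha_i=\beta_i=0$, so that $F_i=\min$;
\item an \emph{optimist} if $\alpha_i=\beta_i=1$, so that $F_i=\max$;
\item a \emph{Bayesian} with belief $p\in(0,1)$ if $\alpha_i=p$ and $\beta_i=1-p$.
\end{itemize}
We denote by $P$ the set of pessimists, by $O$ the set of optimists, and by $E$ the set of all other agents, Bayesian or not.

\subsection{Axiomatic properties}

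The first four axioms are those of GP.

\medskip
\noindent\textbf{\ax{Nonemptiness}}: $\varphi(\bu)\ne\emptyset$ for all $\bu$.

\smallskip\noindent\textbf{\ax{Continuity}}: $\overline\varphi=\varphi$.

\smallskip\noindent\textbf{\ax{Anonymity}}: Permuting the agents' utility functions does not change $\varphi(\bu)$.

\smallskip\noindent\textbf{\ax{Unanimity}}: If some alternatives maximize every $u_i$, then no other alternative is selected.

\medskip
The next axiom is the one we mainly use. The one after it follows from it, and also from \ax{Unanimity}.

\medskip
\noindent\textbf{\ax{Weak Pareto}}: If $\bu(b)\gg\bu(a)$, then $a\notin\varphi(\bu)$.

\smallskip\noindent\textbf{\ax{Weak Unanimity}}: If $\bu(b)\gg\bu(s)$ for all $s\ne b$, then $\varphi(\bu)\subseteq\{b\}$.

\medskip
Consistency is required for a single, fixed family $F$.

\medskip
\noindent\textbf{$F$-\ax{Consistency}}: $\varphi(\bu)\cap\varphi(\bv)\subseteq\varphi(F(\bu,\bv))$ for all $\bu,\bv$.

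\medskip
GP's \ax{Minimum Consistency} is the case $P=N$. Their \ax{Objective} and \ax{Subjective Expected Consistency} impose the axiom on Bayesians, for every common belief and for every vector of beliefs respectively.

\begin{Lemma}\label{lem:closure}
(i) Taking the closure preserves \ax{Nonemptiness}, \ax{Anonymity}, \ax{Weak Pareto}, \ax{Weak Unanimity} and, if $F$ is continuous, $F$-\ax{Consistency}.

(ii) For a score $W$, the solution $[W]$ is the closure of $\bu\mapsto\argmax_sW(\bu(s))$, and the two coincide if $W$ is continuous. It is single-valued on an open dense set, and it is the closure of each of its nonempty-valued subsolutions.

(iii) Two scores that rank a dense subset of $X$ in the same way induce the same solution.
\end{Lemma}

\begin{proof}
(i) The premises of \ax{Weak Pareto} and \ax{Weak Unanimity} are open conditions. The other properties pass directly to limits.

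(ii) The definition shows that $[W]$ has a closed graph and contains the argmax. Let $a\in[W](\bu)$. For small $\varepsilon>0$, obtain $\bu^\varepsilon$ by adding $\varepsilon\one$ to $\bu(a)$ and subtracting it from every other $\bu(b)$. Since $W(\bu(a)+\frac\varepsilon2\one)>W(\bu(b)-\frac\varepsilon2\one)$, we have $[W](\bu^\varepsilon)=\{a\}$. This gives the density and the statements on closures. The set where $[W]$ is single-valued is open because the graph is closed and $S$ is finite. If $W$ is continuous, the argmax already has a closed graph.

(iii) Given $x\gg\bu(a)$ and $y\ll\bu(b)$, the dense subset contains $x',y'$ with $x\gg x'\gg\bu(a)$ and $y\ll y'\ll\bu(b)$. So the definition of $[W]$ need only be tested on that subset.
\end{proof}

\section{Main results}\label{sec:main}

We first extract a score from consistency. We then determine its form, and finally return to the Bentham and Rawls solutions.

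\subsection{A welfarism result}

The evaluations in this subsection need not be cardinal or continuous. Where GP permute the agents cyclically, we permute the states. The composition in Step~2 is a standard way of building cyclic operations in universal algebra (see Barto and Kozik, 2012).

\begin{Theorem}\label{thm:score}
Suppose that each $F_i$ is symmetric, and that $F_i(r',t')>F_i(r,t)$ whenever $r'>r$ and $t'>t$. If $\varphi$ satisfies \ax{Nonemptiness}, \ax{Weak Pareto} and $F$-\ax{Consistency}, then $\overline\varphi=[V]$ for some score $V$.
\end{Theorem}

\begin{proof}
For distinct $a,b\in S$, write $x\succ_{ab}y$ if there is a profile $\bu$ with $a\in\varphi(\bu)$, $\bu(a)\ll x$ and $\bu(b)\gg y$. This relation is open in $X^2$.

\step{1}{The relation $\succ_{ab}$ contains $\gg$. If $x\not\succ_{ab}y$, $x'\ll x$ and $y'\gg y$, then $y'\succ_{ba}x'$.}
If $x\gg y$, use a profile with $x\gg\bu(a)\gg\bu(s)\gg y$ for all $s\ne a$. For the second claim, take $x'\ll\bu(a)\ll x$ and $y\ll\bu(b)\ll y'$, with $\bu(s)\ll\bu(a)$ for the other alternatives. These are excluded by \ax{Weak Pareto}, and $a$ is excluded because $x\not\succ_{ab}y$. Hence $b$ is selected.

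\step{2}{The relation $\succ_{ab}$ has no cycle.}
For $L$ a power of two, define $T_L:X^L\to X$ by $T_1(x)=x$ and
\[
T_{2L}(x^0,\dots,x^{2L-1})=F\big(T_L(x^0,x^2,\dots,x^{2L-2}),\,T_L(x^1,x^3,\dots,x^{2L-1})\big).
\]
A cyclic shift of the arguments exchanges the two inner lists and shifts one of them cyclically. By symmetry of $F$ and induction, $T_L$ is invariant under cyclic shifts. Also by induction, $T_L$ increases in the sense of $\gg$ when all its arguments do, and an alternative selected at $L$ profiles is selected at their image under $T_L$.

Suppose that $x^0\succ_{ab}x^1\succ_{ab}\dots\succ_{ab}x^L=x^0$, with $L\ge1$. A link $x\succ_{ab}y$ can be replaced by $x\succ_{ab}y'\succ_{ab}y$, where $y'\gg y$ is close to $y$. So we may assume that $L$ is a power of two. Choose $\bu^j$ with $a\in\varphi(\bu^j)$, $\bu^j(a)\ll x^j$ and $\bu^j(b)\gg x^{j+1}$. Then $a$ is selected at $\bw=T_L(\bu^0,\dots,\bu^{L-1})$, although
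\[
\bw(a)\ll T_L(x^0,\dots,x^{L-1})=T_L(x^1,\dots,x^L)\ll\bw(b).
\]
This contradicts \ax{Weak Pareto}.

\step{3}{All the relations $\succ_{ab}$ coincide, and $\bu(a)\succ_{ab}\bu(b)$ implies $b\notin\varphi(\bu)$.}
Let $x\succ_{ba}y$. By openness, $x'\succ_{ba}y'$ for some $x'\ll x$ and $y'\gg y$. If $x\not\succ_{ab}y$, Step~1 gives $y'\succ_{ba}x'$, which is a cycle. By symmetry, $\succ_{ab}$ and $\succ_{ba}$ are equal.

Let $\bu(a)\succ_{ab}\bu(b)$, and choose $x\ll\bu(a)$ and $y\gg\bu(b)$ with $x\succ_{ab}y$. If $b\in\varphi(\bu)$, then $y\succ_{ba}x$ by definition, which is again a cycle.

Finally, let $c$ be a third alternative and let $x\succ_{ab}y$. Choose $x'\ll x$ and $y'\gg z\gg y$ with $x'\succ_{ab}y'$. Assign $x',y',z$ to $a,b,c$, and vectors $\ll z$ to the other alternatives. The previous paragraph excludes $b$, and \ax{Weak Pareto} excludes everything outside $\{a,b\}$. So $a$ is selected, and $x\succ_{ac}y$. Thus either index can be changed without changing the relation, which we now denote by $\succ$.

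\step{4}{Construction of the score.}
Write $x\succeq y$ for $y\not\succ x$. This relation is closed, and Step~1 reads
\begin{equation}\label{eq:slack}
x\succeq y,\quad x'\gg x,\quad y'\ll y\quad\Longrightarrow\quad x'\succ y'.
\end{equation}
The relation $\succ$ is transitive. Indeed, if $x\succ y\succ z$ and $z\succeq x$, then openness and \eqref{eq:slack} give a cycle $x'\succ y\succ z'\succ x'$ with $x'\ll x$ and $z'\gg z$.

Let $V(x)$ be the standard Gaussian measure of $\{z\in X:x\succ z\}$. If $x\succ y$, this set contains the corresponding set for $y$, and the difference contains the nonempty open set $\{z:x\succ z\gg y\}$. Hence $x\succ y$ implies $V(x)>V(y)$, and $V$ is a score. Moreover,
\begin{equation}\label{eq:choice}
[V](\bu)=\{a:\ \bu(a)\succeq\bu(b)\text{ for all }b\in S\}.
\end{equation}
The inclusion $\supseteq$ follows from \eqref{eq:slack}, and $\subseteq$ from the openness of $\succ$. By Step~3, $\varphi$ is a subsolution of $[V]$. Lemma~\ref{lem:closure}(ii) concludes.
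\end{proof}

\subsection{Axiomatic characterization of threshold solutions}

From now on, every $F_i$ is cardinal and nondegenerate. A threshold solution is specified by the following data.
\begin{itemize}
\item Each pessimist $i$ has a nonincreasing \emph{complaint} function $c_i:\D\to[0,\infty)$. Each optimist $i$ has a nondecreasing \emph{claim} function $c_i:\D\to[0,\infty)$. No $c_i$ takes the same positive value twice. These functions may be discontinuous or identically zero.
\item A vector $\lambda$ in the unit simplex of $\mathbb R^N$ is \emph{admissible}: its support is a single agent, or consists of Bayesians with a common belief.
\end{itemize}
With the convention $\max\emptyset=0$, put
\begin{equation}\label{eq:m}
c^-(x)=\max_{i\in P}c_i(x_i),\qquad c^+(x)=\max_{i\in O}c_i(x_i),\qquad
m(x)=\begin{cases}c^+(x)&\text{if }c^+(x)>c^-(x),\\-c^-(x)&\text{otherwise,}\end{cases}
\end{equation}
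and
\begin{equation}\label{eq:W}
W(x)=\begin{cases}m(x)+1&\text{if }m(x)>0,\\ \tanh(\lambda\cdot x)&\text{if }m(x)=0,\\ m(x)-1&\text{if }m(x)<0.\end{cases}
\end{equation}
In words, a vector is judged by the strongest complaint or claim that it triggers. Vectors that trigger none are ranked by $\lambda\cdot x$. The constants and the hyperbolic tangent only keep the three ranges apart.

The function $W$ is a score. Indeed, let $x\gg y$. If $m(y)>0$ or $m(x)<0$, the strict monotonicity of the $c_i$ where they are positive gives $m(x)>m(y)$. Otherwise $m(x)\ge0\ge m(y)$, and if both vanish we use $\lambda\cdot x>\lambda\cdot y$. We call $[W]$ a \emph{threshold solution}. Up to closure, the rule of the introduction has $c_3(r)=\max(-r,0)$ and $\lambda=(\frac12,\frac12,0)$.

\begin{Theorem}\label{thm:main}
Let every $F_i$ be cardinal and nondegenerate. A solution satisfies \ax{Nonemptiness}, \ax{Weak Pareto}, \ax{Continuity} and $F$-\ax{Consistency} if and only if it is a threshold solution. If there is no optimist, the same holds with \ax{Weak Unanimity} in place of \ax{Weak Pareto}.
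\end{Theorem}

The proof uses three operations derived from $F$:
\[
H_i(r,t)=\min(r,t)+\frac{\min(\alpha_i,\beta_i)}{1-|\alpha_i-\beta_i|}\,|r-t|,\qquad J(x,y)=F(y,F(x,y)),
\]
\[
(x\circ y)_i=\begin{cases}\min(x_i,y_i)&\text{if }i\in P,\\ \max(x_i,y_i)&\text{if }i\in O,\\ y_i&\text{if }i\in E.\end{cases}
\]
The fraction lies in $[0,1]$, so $H$ meets the assumptions of Theorem~\ref{thm:score}. The operation $\circ$ is idempotent and associative, and
\begin{equation}\label{eq:normal}
x\circ y\circ z=y\circ x\circ z.
\end{equation}
From \eqref{eq:cardinal} we get
\begin{equation}\label{eq:J}
J_i(r,t)-t=\begin{cases}\alpha_i\beta_i\,(r-t)&\text{if }r\ge t,\\(1-\alpha_i)(1-\beta_i)\,(r-t)&\text{if }r\le t.\end{cases}
\end{equation}
Put $J^1=J$ and $J^{k+1}(x,y)=J(J^k(x,y),y)$. By \eqref{eq:J}, $J^k(x,y)$ converges to $x\circ y$.

\begin{Lemma}\label{lem:derived}
A solution that satisfies \ax{Continuity} and $F$-\ax{Consistency} is also consistent for $H$, for each $J^k$ and for $\circ$.
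\end{Lemma}

\begin{proof}
Consistency passes to compositions and, by \ax{Continuity}, to pointwise limits. This covers $J^k$ and $\circ$. For $H$ we use Gauss's iteration of means: $G_0(x,y)=x$ and $G_{k+1}(x,y)=F(G_k(x,y),G_k(y,x))$. Consider the two numbers $G_k(x,y)_i$ and $G_k(y,x)_i$. Each step raises their minimum by $\min(\alpha_i,\beta_i)$ times their distance, and multiplies their distance by $|\alpha_i-\beta_i|<1$. Summing the geometric series gives $G_k\to H$.
\end{proof}

\begin{Lemma}\label{lem:pareto}
If $O=\emptyset$, then \ax{Nonemptiness}, \ax{Weak Unanimity}, \ax{Continuity} and $F$-\ax{Consistency} imply \ax{Weak Pareto}.
\end{Lemma}

\begin{proof}
Suppose that $a\in\varphi(\bu)$ and $\bu(b)\gg\bu(a)$. Let $v_i(a)=v_i(b)$ be equal to $u_i(a)$ if $\alpha_i\beta_i>0$, and to $u_i(b)$ otherwise. In the second case $(1-\alpha_i)(1-\beta_i)>0$ by nondegeneracy. Let $\bv(s)\ll\bu(a)$ for the other alternatives. Raising $\bv(a)$ slightly makes $a$ everyone's unique favourite, so $a\in\varphi(\bv)$ by \ax{Continuity}.

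By Lemma~\ref{lem:derived}, $a$ is selected at $\bw^k=J^k(\bu,\bv)$. By \eqref{eq:J}, $\bw^k(b)\gg\bw^k(a)\ge\bu(a)$ for all $k$. For any other $s$, $\bw^k(s)$ converges to $\bu(s)\circ\bv(s)\le\bv(s)\ll\bu(a)$, where the first inequality uses $O=\emptyset$. So $b$ is everyone's unique favourite at $\bw^k$ for large $k$, a contradiction.
\end{proof}

In the next proof, Step~3 is an instance of the known structure of monotone associative operations that always return one of their arguments (Couceiro, Devillet and Marichal, 2019; Devillet, 2019). The decomposition in Step~4 is familiar from the study of maps that preserve minima or maxima (Hougaard and Keiding, 1998; Chambers and Miller, 2014). We prove both in the form needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last sentence of the theorem follows from the rest and Lemma~\ref{lem:pareto}. We proceed in seven steps.

\step{1}{Threshold solutions satisfy the axioms.}
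By Lemma~\ref{lem:closure}, it suffices to show that $W(x)\ge W(y)$ and $W(x')\ge W(y')$ imply $W(F(x,x'))\ge W(F(y,y'))$. We have $c^\pm(F(x,x'))=\max(c^\pm(x),c^\pm(x'))$. Therefore $m(F(x,x'))=m(x)\oplus m(x')$, where $r\oplus t$ is $\max(r,t)$ if $r+t>0$ and $\min(r,t)$ otherwise.

The operation $\oplus$ is nondecreasing, so $m(F(x,x'))\ge m(F(y,y'))$. This is enough unless both sides are zero. In that case $m$ vanishes at $x,x',y,y'$, so $\lambda\cdot x\ge\lambda\cdot y$ and $\lambda\cdot x'\ge\lambda\cdot y'$. The claim follows because, for admissible $\lambda$, the number $\lambda\cdot F(x,x')$ is a nondecreasing function of $(\lambda\cdot x,\lambda\cdot x')$.

\medskip
Conversely, let $\varphi$ satisfy the axioms. By Lemma~\ref{lem:derived}, Theorem~\ref{thm:score} applies with $H$. Let $\succ$, $\succeq$ and $V$ be as in its proof, so that $\varphi=[V]$. Write $x\sim y$ if $x\succeq y$ and $y\succeq x$. By \eqref{eq:choice}, $x\succeq y$ holds exactly when $a$ is selected at the profile with $x$ at $a$ and $y$ elsewhere. Hence, for $G$ equal to $F$, $J$ or $\circ$,
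\begin{equation}\label{eq:compat}
x\succeq y,\quad x'\succeq y'\quad\Longrightarrow\quad G(x,x')\succeq G(y,y').
\end{equation}
We also have
\begin{equation}\label{eq:strict}
x\succ y,\quad x'\succ y'\quad\Longrightarrow\quad x\circ x'\succ y\circ y'.
\end{equation}
Indeed, openness and \eqref{eq:compat} give $(x\circ x')-\varepsilon\one\succeq(y\circ y')+\varepsilon\one$ for small $\varepsilon>0$, and \eqref{eq:slack} applies.

The relation $\succeq$ can fail to be transitive where $V$ jumps, so we move to a grid that avoids the jumps. Let $\K$ be the countable subfield of $\mathbb R$ generated by the $\alpha_i$ and $\beta_i$. For each $q\in\K^N$, the function $t\mapsto V(q+t\one)$ is increasing where defined, so it has at most countably many discontinuities. Choose $\theta\in\mathbb R$ that is a discontinuity of none of these functions. Put $\Gamma=(\theta+\K)\cap\D$ and $Q=\Gamma^N$. The set $Q$ is countable, dense in $X$, and stable under $F$ and $\circ$. Unless stated otherwise, all vectors in Steps 2 to 5 belong to $Q$.

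\step{2}{On $Q$, the relation $\succeq$ is the weak order represented by $V$. Moreover, $x\circ y\sim x$ or $x\circ y\sim y$.}
We know that $x\succ y$ implies $V(x)>V(y)$. If $V(x)>V(y)$, the choice of $\theta$ gives $V(x-\varepsilon\one)>V(y+\varepsilon\one)$ for small $\varepsilon>0$. Then $x-\varepsilon\one\succeq y+\varepsilon\one$, and $x\succ y$ by \eqref{eq:slack}.

By \eqref{eq:compat} and idempotence, $z=x\circ y$ is ranked weakly between $x$ and $y$. If $x\succ z\succ y$, then \eqref{eq:strict} gives $x\circ z\succ z\circ y$. If $y\succ z\succ x$, it gives $z\circ y\succ x\circ z$. Both are impossible, since $x\circ z=z\circ y=z$.

\step{3}{There is a function $m:Q\to\mathbb R$ such that $m(x)>m(y)$ implies $x\succ y$, $m(x)=m(y)\ne0$ implies $x\sim y$, and $\ell=|m|$ satisfies $\ell(x\circ y)=\max(\ell(x),\ell(y))$.}
Write $x\sqsupseteq y$ if $y\circ x\sim x$. By \eqref{eq:compat}, this depends only on the indifference classes of $x$ and $y$.

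The relation is complete. If $y\sqsupseteq x$ fails, then $x\circ y\sim x$ by Step~2, and \eqref{eq:normal} gives $y\circ x=x\circ y\circ x\sim x\circ x=x$. It is transitive, since $x\sqsupseteq y\sqsupseteq z$ gives $z\circ x\sim z\circ y\circ x\sim y\circ x\sim x$. As $Q$ is countable, $\sqsupseteq$ is represented by a bounded function $\ell$, which we normalize by $\inf\ell=0$. It has four properties.
\begin{enumerate}
\item[(a)] $\ell(x\circ y)=\max(\ell(x),\ell(y))$. Indeed, $x\circ(x\circ y)=y\circ(x\circ y)=x\circ y$ gives $\ge$, and Step~2 gives $\le$.
\item[(b)] If $\ell(z)<\ell(x)$, then $z\circ x\sim x\sim x\circ z$. The first indifference is the definition. The second follows from Step~2, as $x\circ z\not\sim z$.
\item[(c)] If $\ell(x)=\ell(y)>0$, then $x\sim y$. Take $z$ with $\ell(z)<\ell(x)$. Then
\[
y\sim y\circ z\sim x\circ y\circ z=y\circ x\circ z\sim x\circ z\sim x.
\]
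\item[(d)] The vectors $z$ with $\ell(z)<\ell(x)$ are either all strictly better than $x$ or all strictly worse. None is indifferent to $x$. If two of them satisfied $z'\succ x\succ z$, then $x\sim z'\circ x\succeq z'\circ z\succeq x\circ z\sim x$. This would give $\ell(z'\circ z)=\ell(x)$, contrary to (a).
\end{enumerate}
Put $m(x)=\ell(x)$ if the vectors in (d) are all worse than $x$, and $m(x)=-\ell(x)$ otherwise. If $\ell(x)=\ell(y)>0$, then $x\sim y$ by (c), and so $m(x)=m(y)$. Consequently, if $m(x)>m(y)$, then either $m(x)=\ell(x)>\ell(y)$ or $-m(y)=\ell(y)>\ell(x)$. In both cases $x\succ y$ by (d).

\step{4}{On $Q$, the function $m$ has the form \eqref{eq:m}.}
For $i\in P\cup O$ and $r\in\Gamma$, put $c_i(r)=\inf\{\ell(x):x\in Q,\ x_i=r\}$. If $x'$ is obtained from $x$ by raising a pessimist's utility or lowering an optimist's, then $x'\circ x=x$, so $\ell(x')\le\ell(x)$. Hence $c_i$ is nonincreasing for $i\in P$ and nondecreasing for $i\in O$. We claim that
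\begin{equation}\label{eq:ell}
\ell(x)=\max_{i\in P\cup O}c_i(x_i).
\end{equation}
If $P\cup O=\emptyset$, then $y\circ x=x$ always, and $\ell=0$. Otherwise the inequality $\ge$ is clear. Given $\varepsilon>0$, choose for each $i\in P\cup O$ a vector $x^i$ with $x^i_i=x_i$ and $\ell(x^i)<c_i(x_i)+\varepsilon$. Their $\circ$-product $y$, in any order, satisfies $x\circ y=y$. By (a), $\ell(x)\le\ell(y)=\max_i\ell(x^i)$, which proves \eqref{eq:ell}.

Next, let $i\in P$ and $c_i(x_i)=\ell(x)>0$. We show that $m(x)<0$. Otherwise $x\succ z$ for some $z$ with $\ell(z)<\ell(x)$. By openness, $x'\succ z$ for some $x'\ll x$. Now $\ell(x')\ge c_i(x'_i)\ge\ell(x)>\ell(z)$, so $m(x')=\ell(x')\ge m(x)>0$. Step~3 gives $x'\succeq x$, which contradicts $x\gg x'$. The mirror argument gives $m(x)>0$ when an optimist attains a positive maximum in \eqref{eq:ell}. This proves \eqref{eq:m} on $Q$.

Now suppose that $c_i(r)=c_i(r')=\kappa>0$, with $i\in P$ and $r'<r$. Take $z$ with $\ell(z)<\kappa$, and put $x=(r,z_{-i})$. Then $m(x)=-\kappa$, so $z\succ x$. Choose $z'\ll z$ with $z'\succ x$. Since $z\succ z'\succ x$, Step~3 gives $-\kappa<m(z')\le m(z)<\kappa$. Hence $x'=(r',z'_{-i})$ also has $m(x')=-\kappa$. Thus $x'\sim x$, which contradicts $x\gg x'$. The case $i\in O$ is the mirror image.

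Finally, extend each $c_i$ monotonically from $\Gamma$ to $\D$. As $\Gamma$ is dense and $\D$ is open, the extension takes values in $[0,\infty)$ and takes no positive value twice.

\step{5}{If $Q_0=\{x\in Q:m(x)=0\}$ is nonempty, then $E\ne\emptyset$, and $\succeq$ is represented on $Q_0$ by $\lambda\cdot x$ for some $\lambda$ in the simplex with support in $E$.}
Let $x,y\in Q_0$. Then $x\circ y\sim y$ and $y\circ x\sim x$. If $x$ and $y$ agree on $E$, the two products are equal, so $x\sim y$.

By \eqref{eq:ell}, $Q_0=Z\times Y$, where $Y=\Gamma^E$ and $Z$ is a product of nonempty half-lines of $\Gamma$. Each of these half-lines is infinite. So $Q_0$ contains vectors $x\gg y$, which forces $E\neq\emptyset$. For the same reason, the weak order that $\succeq$ induces on $Y$ has a strict part that contains $\gg$. Freezing the coordinates outside $E$ shows that this strict part is relatively open, and that \eqref{eq:compat} holds on $Y$.

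We first prove translation invariance: if $x,y,x+d,y+d\in Y$, then
\begin{equation}\label{eq:transl}
x\succeq y\iff x+d\succeq y+d.
\end{equation}
For $i\in E$, put $\rho_i=\alpha_i\beta_i$ if this is positive, and $\rho_i=(1-\alpha_i)(1-\beta_i)$ otherwise. Since $F_i$ is nondegenerate and is neither $\min$ nor $\max$, we have $0<\rho_i<1$. Call $z\in Y$ an \emph{anchor} for $x$ if $z_i<x_i$ for the agents in the first case, and $z_i>x_i$ for those in the second. By \eqref{eq:J} we then have $J(x,z)_i=\rho_ix_i+(1-\rho_i)z_i$. If $z$ is an anchor for both $x$ and $y$, then
\begin{equation}\label{eq:anchor}
x\succeq y\iff J(x,z)\succeq J(y,z).
\end{equation}
The direct implication is \eqref{eq:compat}. If $y\succ x$, choose $y'\ll y$ so close to $y$ that $y'\succeq x$ and $z$ is an anchor for $y'$. Then $J(y,z)\gg J(y',z)\succeq J(x,z)$, which gives the converse.

As $\D$ is open, some $z\in Y$ is an anchor for all points of the segments $[x,x+d]$ and $[y,y+d]$. For a large integer $k$, so is the point $z'\in Y$ given by $z'_i=z_i-\frac{\rho_i}{1-\rho_i}\frac{d_i}{k}$. For $0\le j<k$ we have
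\[
J\big(x+\tfrac{j+1}{k}d,\,z'\big)=J\big(x+\tfrac jkd,\,z\big),
\]
and likewise for $y$. Repeated use of \eqref{eq:anchor} yields \eqref{eq:transl}.

For $d,d'\in\K^E$, write $d\succeq^* d'$ if $y+d/k\succeq y+d'/k$, where $y\in Y$ and the integer $k\ge1$ is such that both points lie in $Y$. By \eqref{eq:transl}, this does not depend on $y$. It does not depend on $k$ either. Indeed, if a segment is cut into equal pieces, then \eqref{eq:transl} ranks the endpoints of every piece in the same way, and transitivity does the same for the whole segment. So $\succeq^*$ is a translation-invariant weak order on $\K^E$ whose strict part contains $\gg$. For $x,y\in Y$, we have $x\succeq y$ if and only if $x-y\succeq^*0$.

Put $h(d)=\sup\{t\in\mathbb Q:d\succeq^* t\one\}$, so that $\min_id_i\le h(d)\le\max_id_i$. For rational $t$, we have $d\succ^* t\one$ if $t<h(d)$, and $t\one\succ^* d$ if $t>h(d)$. Adding such comparisons shows that $h$ is additive. By the bounds, it is Lipschitz and equal to $\lambda\cdot d$ for some $\lambda$ in the simplex of $\mathbb R^E$. Thus $\lambda\cdot x>\lambda\cdot y$ implies $x\succ y$. Conversely, $x\succ y$ gives $x'\succ y$ for some $x'\ll x$ in $Y$, whence $\lambda\cdot x>\lambda\cdot x'\ge\lambda\cdot y$. We set $\lambda_i=0$ outside $E$.

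\step{6}{The vector $\lambda$ of Step~5 is admissible.}
By \eqref{eq:compat}, for vectors in $Y$,
\[
\lambda\cdot x\ge\lambda\cdot y,\quad\lambda\cdot x'\ge\lambda\cdot y'\quad\Longrightarrow\quad\lambda\cdot F(x,x')\ge\lambda\cdot F(y,y').
\]
Approximating $x,x'$ from above and $y,y'$ from below extends this to $\D^E$. Hence $\lambda\cdot F(x,x')$ depends only on $\lambda\cdot x$ and $\lambda\cdot x'$.

Let $i\ne j$ be in the support of $\lambda$. Fix $y\in\D^E$ and a small $\delta>0$. Obtain $x^i$ from $y$ by adding $\delta/\lambda_i$ to coordinate $i$, and define $x^j$ likewise, so that $\lambda\cdot x^i=\lambda\cdot x^j$. Comparing $F(x^i,y)$ with $F(x^j,y)$ gives $\alpha_i=\alpha_j$. Comparing $F(y,x^i)$ with $F(y,x^j)$ gives $\beta_i=\beta_j$. Comparing $F(x^i,x^j)$ with $F(x^i,x^i)$ gives $\alpha_i+\beta_j=1$. So $i$ and $j$ are Bayesians with the same belief.

\step{7}{The solution $\varphi$ is a threshold solution.}
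Define $W$ by \eqref{eq:m} and \eqref{eq:W}, with the functions $c_i$ of Step~4 and the vector $\lambda$ of Step~5. If $Q_0$ is empty, let $\lambda$ be supported on any single agent. By Steps 2 to 5, $W$ and $V$ rank $Q$ in the same way. Lemma~\ref{lem:closure}(iii) gives $\varphi=[V]=[W]$.
\end{proof}

\subsection{Consequences for the Bentham and Rawls solutions}

All evaluations remain cardinal and nondegenerate. We first observe that \ax{Continuity} affects only a nowhere dense set of profiles.

\begin{Corollary}\label{cor:cont}
A solution that satisfies \ax{Nonemptiness}, \ax{Weak Pareto} and $F$-\ax{Consistency} is contained in a threshold solution, and agrees with it on an open dense set of profiles.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\overline\varphi$ and use Lemma~\ref{lem:closure}.
\end{proof}

The next two corollaries remove \ax{Anonymity} from the two characterizations of GP. In the first, expected utility and a common belief become conclusions.

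\begin{Corollary}\label{cor:bentham}
Suppose that there is no optimist. A solution satisfies \ax{Nonemptiness}, \ax{Unanimity}, \ax{Continuity} and $F$-\ax{Consistency} if and only if all agents are Bayesians with a common belief and the solution is $B_\lambda$ for some $\lambda\gg0$.
\end{Corollary}

\begin{proof}
Such a solution clearly satisfies the axioms. Conversely, $\varphi=[W]$ by Theorem~\ref{thm:main}. If $x\ge y$ and $x\ne y$, then $W(x)>W(y)$: otherwise $a$ would be selected at the profile with $y$ at $a$ and $x$ elsewhere, against \ax{Unanimity}. If $c^-(y)=c_i(y_i)>0$ for some $y$ and $i\in P$, raising another agent's utility leaves $W$ unchanged. So $c^-=0$, and then $\lambda\gg0$. Since $n\ge2$, admissibility gives the result.
\end{proof}

\begin{Corollary}\label{cor:rawls}
A solution satisfies \ax{Nonemptiness}, \ax{Weak Unanimity}, \ax{Continuity} and \ax{Minimum Consistency} if and only if it is $[W]$ with
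\[
W(x)=\min_{i\in N}g_i(x_i),
\]
where each $g_i:\D\to\mathbb R\cup\{+\infty\}$ is nondecreasing and takes no finite value twice, and some $g_i$ is finite everywhere.
\end{Corollary}

\begin{proof}
Here $P=N$, so $Q_0$ is empty by Step~5. By \eqref{eq:ell}, some $c_i$ is positive on $\Gamma$, hence on $\D$. Take $g_i=-\log c_i$. For the converse, take $c_i=e^{-g_i}$.
\end{proof}

These rules are analogous to the monotone path solutions of Thomson and Myerson (1980). Restoring \ax{Anonymity} gives a joint characterization in which the form of consistency is not specified in advance.

\begin{Corollary}\label{cor:anon}
A solution satisfies \ax{Nonemptiness}, \ax{Anonymity}, \ax{Weak Pareto}, \ax{Continuity} and $F$-\ax{Consistency} if and only if one of the following holds:
\begin{enumerate}
\item all agents are Bayesians with a common belief, and the solution is $B$;
\item all agents are pessimists, and the solution is $R$;
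\item all agents are optimists, and the solution is maximax.
\end{enumerate}
\end{Corollary}

\begin{proof}
The three cases satisfy the axioms. For the converse we keep the notation of the proof of Theorem~\ref{thm:main}. By \ax{Anonymity}, $x\succ y$ implies $\sigma x\succ\sigma y$ for every permutation $\sigma$ of the coordinates. As $\succ$ has no cycle, $x\sim\sigma x$ for all $x$. If $\ell=0$ on $Q$, then $\lambda$ has equal weights, and we are in the first case.

Otherwise $c_i(r)=\kappa>0$ for some $r\in\Gamma$ and, say, $i\in P$. Suppose that some agent $j$ is not a pessimist. Take $z\in Q$ with $\ell(z)<\kappa$. Lowering $z_j$ does not raise $\ell(z)$, so we may assume that $z_j\ne r$. The vector $(r,z_{-i})$ has $m=-\kappa$, and so does its image under the exchange of coordinates $i$ and $j$. This requires $c_i(z_j)=\kappa=c_i(r)$, which is impossible. Hence $P=N$. Taking the $\circ$-product of all permutations of $x\in Q$ now gives $x\sim(\min_ix_i)\one$. By Lemma~\ref{lem:closure}, $\varphi=R$. The case $i\in O$ leads in the same way to maximax.
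\end{proof}

\begin{Remark}
Consider Bayesians whose beliefs are not all equal. Lemma~\ref{lem:pareto} and Corollary~\ref{cor:anon}, applied to $\overline\varphi$, show that no solution satisfies \ax{Nonemptiness}, \ax{Anonymity}, \ax{Weak Unanimity} and $F$-\ax{Consistency}. Thus any single disagreement of beliefs is enough for Proposition~1 of GP.
\end{Remark}

\begin{Remark}\label{rem:rawls}
Theorem~2 of GP, in the arXiv version, is stated with \ax{Unanimity}, which $R$ violates. If $\bu(a)=(0,1)$ and $\bu(b)=(0,2)$, then $R$ selects both alternatives, although only $b$ is best for everyone. That theorem should be read with the weaker axiom that GP propose after its proof. By Corollary~\ref{cor:bentham}, no solution at all satisfies \ax{Nonemptiness}, \ax{Unanimity}, \ax{Continuity} and \ax{Minimum Consistency}.
\end{Remark}

\begin{Remark}
GP allow the interval $\D$ to contain its endpoints. Our results then describe the solution on profiles with interior values. For Bayesians with a common belief $p$, Corollary~\ref{cor:bentham} extends to all profiles. Let $\bv$ be a constant interior profile, so that $\varphi(\bv)=S$. Then $\varphi(\bu)\subseteq\varphi(p\bu+(1-p)\bv)=B_\lambda(\bu)$. Also $B_\lambda(\bu)=\varphi(t\bu+(1-t)\bv)$ for $0<t<1$, and \ax{Continuity} gives the reverse inclusion. Adding \ax{Anonymity} recovers Theorem~1 of GP on every nondegenerate interval, from a single value of $p$.
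\end{Remark}

\subsection{Independence of the axioms}

For every nondegenerate cardinal family $F$, each solution in the table violates exactly one axiom of Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{l|c|c|c|c|}
 & NE & WP & C & $F$-C\\ \hline
Select nothing & no & yes & yes & yes\\
Select everything & yes & no & yes & yes\\
Agent 1's favourite, ties broken by a fixed order & yes & yes & no & yes\\
All weakly Pareto optimal alternatives & yes & yes & yes & no\\ \hline
\end{tabular}
\end{center}
The third is consistent because $F_1$ is nondecreasing and rises strictly when both its arguments do. The fourth is multi-valued on a nonempty open set, so it is not a threshold solution.

The two restrictions on agents in Theorem~\ref{thm:main} cannot simply be removed. If $F_i(r,t)\equiv r$ for all $i$, consistency is vacuous. Next, let agent~1 be an optimist and $S=\{a,b,c\}$. Select her favourites, and add $a$ whenever $b$ and $c$ are both among them. Then $a$ is selected exactly when
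\[
\max(u_1(a),u_1(c))\ge u_1(b)\quad\text{and}\quad\max(u_1(a),u_1(b))\ge u_1(c),
\]
and these inequalities are preserved by coordinatewise maxima. This solution satisfies \ax{Nonemptiness}, \ax{Weak Unanimity}, \ax{Continuity} and $F$-\ax{Consistency}, but violates \ax{Weak Pareto}.

\section{Conclusion}\label{sec:concl}

With two states, utilities in an open interval and nondegenerate cardinal evaluations, the nonempty, weakly Paretian, continuous and consistent solutions are exactly the threshold solutions. An agent's attitude toward uncertainty decides the kind of influence she can have. Pessimists can hold floors, optimists can hold claims, and Bayesians with a common belief can be traded off against one another. Any other agent is either ignored or ranks, alone, the vectors that trigger no complaint and no claim.

The Bentham and Rawls principles can therefore operate within one consistent rule, and it is \ax{Anonymity} that forces a choice between them. We have not classified the solutions for more than two states, or for evaluations that are not cardinal. For symmetric increasing evaluations, Theorem~\ref{thm:score} reduces the latter question to one about scores.

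\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Barto, L. and M. Kozik (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8.
\item Chambers, C. P. and A. D. Miller (2014). Inefficiency measurement. \emph{American Economic Journal: Microeconomics} 6.
\item Couceiro, M., J. Devillet and J.-L. Marichal (2019). Quasitrivial semigroups: characterizations and enumerations. \emph{Semigroup Forum} 98. arXiv:1709.09162.
\item d'Aspremont, C. and L. Gevers (1977). Equity and the informational basis of collective choice. \emph{Review of Economic Studies} 44.
\item Deschamps, R. and L. Gevers (1978). Leximin and utilitarian rules: a joint characterization. \emph{Journal of Economic Theory} 17.
\item Devillet, J. (2019). Bisymmetric and quasitrivial operations: characterizations and enumerations. \emph{Aequationes Mathematicae} 93. arXiv:1712.07856.
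\item Frohlich, N., J. A. Oppenheimer and C. L. Eavey (1987). Choices of principles of distributive justice in experimental groups. \emph{American Journal of Political Science} 31.
\item Gajdos, T., J.-M. Tallon and J.-C. Vergnaud (2008). Representation and aggregation of preferences under uncertainty. \emph{Journal of Economic Theory} 141.
\item Ghirardato, P. and M. Marinacci (2001). Risk, ambiguity, and the separation of utility and beliefs. \emph{Mathematics of Operations Research} 26.
\item Gonzalez, S. and N. Pnevmatikos (2023). A story of consistency: bridging the gap between Bentham and Rawls foundations. arXiv:2303.07488.
\item Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy} 63.
\item Hougaard, J. L. and H. Keiding (1998). On the functional form of an efficiency index. \emph{Journal of Productivity Analysis} 9.
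\item Hylland, A. and R. Zeckhauser (1979). The impossibility of Bayesian group decision making with separate aggregation of beliefs and values. \emph{Econometrica} 47.
\item Mongin, P. (1995). Consistent Bayesian aggregation. \emph{Journal of Economic Theory} 66.
\item Mongin, P. and M. Pivato (2015). Ranking multidimensional alternatives and uncertain prospects. \emph{Journal of Economic Theory} 157.
\item Myerson, R. B. (1981). Utilitarianism, egalitarianism, and the timing effect in social choice problems. \emph{Econometrica} 49.
\item Myerson, R. B. (1995). Axiomatic derivation of scoring rules without the ordering assumption. \emph{Social Choice and Welfare} 12.
\item Nakamura, K. (2026). When is it (im)possible to respect all individuals' preferences under uncertainty? arXiv:2508.12542, version of February 2026.
\item Rawls, J. (1971). \emph{A Theory of Justice}. Harvard University Press.
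\item Segal, U. and J. Sobel (2002). Min, max, and sum. \emph{Journal of Economic Theory} 106.
\item Thomson, W. and R. B. Myerson (1980). Monotonicity and independence axioms. \emph{International Journal of Game Theory} 9.
\item Young, H. P. (1975). Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28.
\item Zuber, S. (2016). Harsanyi's theorem without the sure-thing principle: on the consistent aggregation of monotonic Bernoullian and Archimedean preferences. \emph{Journal of Mathematical Economics} 63.
\end{description}
\end{document}
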